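\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\CM}{C_{\mathrm{M}}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\rL}{\rho_{\mathrm{L}}}
\newcommand{\rU}{\rho_{\mathrm{U}}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A short proof of the minimax rates for transfer learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
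\maketitle

\begin{abstract}
In transfer learning, labels from a source population help to classify observations from a target population. Reeve, Cannings and Samworth found the minimax rate for this problem when the two regression functions are linked by unknown transfer functions on the cells of an unknown decision tree. We give a short, self-contained proof of their theorem. The upper bound comes from a vote within one ball, whose radius does not depend on the labels. The lower bound comes from one construction, supported on a lattice and a line segment, that serves for every regime. The proof also removes two of the three logarithmic factors from the upper bound and weakens the hypotheses of the lower bound.
\end{abstract}

\section{Introduction}

Transfer learning is useful when labels from the population of interest are scarce, but labels from a related population are plentiful. A hospital, for instance, may hold a few confirmed diagnoses and a large archive of screening results. The archive can be informative even if the screening threshold is wrong, and wrong by different amounts for different groups of patients.

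\citet{RCS} proposed a model for such situations. The feature space is divided into the cells of a decision tree, and on each cell the source regression function is approximately a transformation of the target regression function. Their main result, Theorem~\ref{Thm:Main} below, determines the minimax excess test error up to logarithmic factors. Its proof passes through twenty-four intermediate results. Our purpose is to prove the whole theorem with four. Beyond elementary probability, we quote only the inequalities of Hoeffding, Chernoff and Pinsker.

For the upper bound, the original proof analyses a nearest-neighbour rule in which the number of neighbours is chosen from the labels by Lepski's method. This requires control of all neighbourhood sizes at once, and then of the random set of test points at which that control fails. We choose the neighbourhood from the covariates alone. One application each of the Chernoff and Hoeffding inequalities then gives a pointwise error bound that can be integrated directly. No union bound is taken here, which is why two logarithmic factors disappear.

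For the lower bound, the original proof matches the geometry to the intrinsic dimensions $d_P$ and $d_Q$ of the source and target. It uses a truncated $d_P$-dimensional lattice, a $d_Q$-dimensional slice of it, a $d_Q$-dimensional cube and a H\"older extension theorem, and it tunes the construction twice. We observe that the assumptions bound the mass of balls only from below, so the dimensions need not be matched. One lattice and one line segment can carry both marginal distributions, and the target regression function is then given by a formula. This also covers non-integer $d_P$ and $d_Q$, which the theorem allows but the original construction does not treat. The regimes differ only in the size of the lattice and in the source labels on it, so one testing argument handles them all.

Several ingredients are borrowed. From \citet{RCS} we keep the centring of source labels by a tree function, the choice of that function by empirical risk minimisation, and the count of trees on the source sample. The use of a lattice together with a continuous component, and of transfer functions that conceal the signs on the lattice, is also theirs. Our radius is the design-adaptive bandwidth from nonparametric regression; see \citet{Guerre} and \citet[equation~(3.13)]{Gaiffas}, and \citet{Kpotufe} for a nearest-neighbour analogue. The passage from pointwise exponential bounds to fast rates follows \citet{AT}, as does the use of a hypercube of bumps in the method of \citet{Assouad}. Lemma~\ref{Lem:ERM} is a standard type of oracle inequality \citep{Tsybakov04}, which we prove by the exponential moment method \citep{Zhang,vanErven}.

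Related work includes the minimax theory of \citet{KM} and \citet{CW}, in which the two Bayes classifiers agree, and that of \citet{CF} for a tilted linear decision boundary. Neighbourhoods that vary with the test point are used to handle low-density regions by \citet{GKM}, \citet{ZL} and, for regression under covariate shift, \citet{Zam}. These papers concern different models, and we know of no proof of Theorem~\ref{Thm:Main} other than the original one.

Section~\ref{Sec:Setting} states the theorem and deduces it from a sharper version, Theorem~\ref{Thm:Sharp}. Section~\ref{Sec:Method} defines the classifiers, and Section~\ref{Sec:Conclusion} contains closing remarks. The upper and lower bounds are proved in Sections~\ref{Sec:Upper} and~\ref{Sec:Lower}. The Appendix, which is not needed for either theorem, treats unknown parameters.

We finish with notation and the three quoted inequalities. Write $[n]:=\{1,\ldots,n\}$, $x_+:=x\vee0$ and $\log_+x:=\log(x\vee e)$. The open Euclidean ball with centre $x$ and radius $r$ is $B_r(x)$, the first standard basis vector is $e_1$, and $V_s:=\pi^{s/2}/\Gamma(1+s/2)$. A positive number divided by zero, and a negative power of zero, are read as $\infty$. \emph{Hoeffding's inequality} states that a sum of $N$ independent variables, each with range in an interval of length one and mean at least $b\geq0$, is non-positive with probability at most $e^{-2Nb^2}$. \emph{Chernoff's inequality} states that a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. Both are in \citet{McDiarmid}. \emph{Pinsker's inequality} bounds total variation distance by Kullback--Leibler divergence: $\mathrm{TV}\leq(\mathrm{KL}/2)^{1/2}$ \citep[Lemma~2.5]{Tsybakov09}.

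\section{Statistical setting and main result}\label{Sec:Setting}

The model is that of \citet{RCS}. For $J\in\{P,Q\}$, we observe a sample $\mathcal{D}_J$ of $n_J\geq0$ pairs $(X_i^J,Y_i^J)$ from a distribution $J$ on $\R^d\times\{0,1\}$, all pairs being independent. Here $P$ is the source and $Q$ is the target. Let $\mu_J$ be the marginal distribution of the covariate under $J$, and let $\eta_J(x)$ be the conditional probability of label 1 at $x$. We write
\[
\psi:=\eta_Q-1/2.
\]
A \emph{classifier} is a Borel function $f:\R^d\to\{0,1\}$, and a \emph{data-dependent classifier} may also depend measurably on the two samples. The Bayes classifier is $f^*:=\one_{\{\psi\geq0\}}$, and the \emph{excess test error} of $f$ is
\[
\Ex(f):=Q\bigl(f(X)\neq Y\bigr)-Q\bigl(f^*(X)\neq Y\bigr)=\int_{\{f\neq f^*\}}2|\psi|\,d\mu_Q.
\]

\begin{definition}[Decision tree partitions]
A partition of $\R^d$ belongs to $\mathbb{T}_L$ if it can be reached from $\{\R^d\}$ in $L-1$ steps, each of which divides one cell into its intersections with $\{x:x_j\geq s\}$ and $\{x:x_j<s\}$, for some $j\in[d]$ and $s\in\R$.
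\end{definition}

\begin{assumption}[Transfer]\label{A:Transfer}
There are $\{\X_1^*,\ldots,\X_{L^*}^*\}\in\mathbb{T}_{L^*}$ and $g_1,\ldots,g_{L^*}:[0,1]\to[0,1]$ such that, for each $\ell$, we have $|\eta_P-g_\ell\circ\eta_Q|\leq\Delta$ on $\X_\ell^*$ and
\begin{equation}\label{Eq:Slope}
\frac{g_\ell(y)-g_\ell(1/2)}{y-1/2}\geq\phi\qquad\text{for }y\in[0,1]\setminus\{1/2\}.
\end{equation}
\end{assumption}

\begin{assumption}[Marginals]\label{A:Marginals}
For $J\in\{P,Q\}$, the lower density $\omega_J(x):=\inf_{r\in(0,1)}r^{-d_J}\mu_J\bigl(B_r(x)\bigr)$ satisfies $\mu_Q(\omega_J<\xi)\leq C_{P,Q}\,\xi^{\gamma_J}$ for every $\xi>0$.
\end{assumption}

\begin{assumption}[Margin]\label{A:Margin}
For every $\zeta>0$, we have $\mu_Q(|\psi|<\zeta)\leq\CM\zeta^\alpha$.
\end{assumption}

\begin{assumption}[Smoothness]\label{A:Smooth}
For all $x,x'\in\R^d$, we have $|\psi(x)-\psi(x')|\leq\CS\|x-x'\|^\beta$.
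\end{assumption}

The parameters range over $\Delta\in[0,1)$, $\phi\in(0,1)$, $L^*\in\N$, $1\leq d_Q\leq d_P\leq d$, $\gamma_P,\gamma_Q,\alpha>0$, $\beta\in(0,1]$, $C_{P,Q}>1$ and $\CM,\CS\geq1$. Put $\theta:=(d_Q,\gamma_Q,d_P,\gamma_P,C_{P,Q},\alpha,\CM,\beta,\CS)$ and $\theta^\sharp:=(\Delta,\phi,L^*,\theta)$, and let $\mathcal{P}_{\theta^\sharp}$ be the class of pairs $(P,Q)$ that satisfy the four assumptions. The minimax risk is
\[
\mathcal{M}:=\inf_{\hat f}\sup_{(P,Q)\in\mathcal{P}_{\theta^\sharp}}\E\,\Ex(\hat f),
\]
where the infimum is over data-dependent classifiers. Throughout, $c_\theta$ and $C_\theta$ denote positive constants that depend only on $\theta$, and
\[
s_J:=2+\frac{d_J}{\beta}+\frac{\alpha}{\gamma_J},\qquad\text{so that}\qquad\frac{1+\alpha}{s_J}=\frac{\beta\gamma_J(1+\alpha)}{\gamma_J(2\beta+d_J)+\alpha\beta}.
\]

\begin{theorem}[\citealp{RCS}]\label{Thm:Main}
Suppose that $\gamma_J>\beta/(2\beta+d_J)$ for $J\in\{P,Q\}$, that $\alpha\beta\leq d_Q$, that $\gamma_P(1-\gamma_Q)\leq\gamma_Q$ and that $\CM\geq1+2^{2d_Q/\beta}d_Q^{d_Q/2}V_{d_Q}$. For $j\in\{\mathrm{L},\mathrm{U}\}$, put
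\[
A^j:=\Bigl(\frac{a_0^j}{\phi^2n_P}\Bigr)^{\frac{1+\alpha}{s_P}}+\min\biggl\{\Bigl(\frac{L^*a_1^j}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}},(1-\phi)^{1+\alpha}\biggr\}+\Bigl(\frac{\Delta}{\phi}\Bigr)^{1+\alpha},\qquad B^j:=\Bigl(\frac{b^j}{n_Q}\Bigr)^{\frac{1+\alpha}{s_Q}},
\]
with $a_0^{\mathrm L}=a_1^{\mathrm L}=b^{\mathrm L}=1$, $a_0^{\mathrm U}=\log_+n_P$, $a_1^{\mathrm U}=\log_+\bigl(L^*d(n_P+n_Q)\bigr)$ and $b^{\mathrm U}=\log_+n_Q$. Then
\[
c_\theta\bigl(A^{\mathrm L}\wedge B^{\mathrm L}\wedge1\bigr)\leq\mathcal{M}\leq C_\theta\bigl(A^{\mathrm U}\wedge B^{\mathrm U}\wedge1\bigr).
\]
\end{theorem}

It is easier to work on the scale of $\psi$ than on the scale of the risk. For $v>0$, define
\[
\rho(v):=\max\biggl\{(\phi^2n_P)^{-1/s_P},\ \frac{\Delta}{\phi},\ \Bigl(\frac{v}{n_Q}\Bigr)^{\frac{1}{2+\alpha}}\wedge(1-\phi)\biggr\}\wedge n_Q^{-1/s_Q}\wedge1,
\]
and let $\rL:=\rho(L^*)$ and $\rU:=\rho\bigl(L^*\log_+(L^*dn_P)\bigr)$. We prove the following statement.

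\begin{theorem}\label{Thm:Sharp}
\leavevmode
\begin{enumerate}[(a)]
\item If $\gamma_J>\beta/(2\beta+d_J)$ for $J\in\{P,Q\}$, then $\mathcal{M}\leq C_\theta\,\rU^{1+\alpha}$.
\item If $\alpha\beta\leq d_Q$, $s_Q\leq s_P+\alpha$ and $\CM\geq1+2^\alpha$, then $\mathcal{M}\geq c_\theta\,\rL^{1+\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:Main} from Theorem~\ref{Thm:Sharp}]
We have $\rU^{1+\alpha}\leq A^{\mathrm U}\wedge B^{\mathrm U}\wedge1$ and $3\rL^{1+\alpha}\geq A^{\mathrm L}\wedge B^{\mathrm L}\wedge1$, so only the hypotheses of (b) need checking. The condition $\gamma_P(1-\gamma_Q)\leq\gamma_Q$ says that $1/\gamma_Q\leq1/\gamma_P+1$; with $d_Q\leq d_P$, it gives $s_Q\leq s_P+\alpha$. Also $\Gamma(1+x)\leq(1\vee x)^x$ for $x\geq0$, so $d_Q^{d_Q/2}V_{d_Q}\geq1$ and $\CM\geq1+2^{2d_Q/\beta}\geq1+2^\alpha$.
\end{proof}

An informal reading of $s_J$ explains both halves of the proof. The region where $|\psi|$ is of order $\epsilon$ may have target mass $\epsilon^\alpha$, so $\omega_J$ may be as small as $\epsilon^{\alpha/\gamma_J}$ throughout it. The sign of $\psi$ is constant there on balls of radius about $\epsilon^{1/\beta}$, and such a ball may hold only $n_J\epsilon^{s_J-2}$ observations. Detecting the sign takes about $\epsilon^{-2}$ target labels, or $(\phi\epsilon)^{-2}$ correctly centred source labels.

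\section{Methodology and upper bound}\label{Sec:Method}

Suppose that $n_P\geq1$. Let $N(x,r):=|\{i:\|X_i^P-x\|\leq r\}|$, and let
\[
R(x):=\min\bigl\{r>0:N(x,r)\geq(\phi r^\beta)^{-2}\bigr\}.
\]
The minimum exists because $N(x,\cdot)$ is non-decreasing, right-continuous and eventually equal to $n_P$. For a Borel function $h:\R^d\to[0,1]$, define the \emph{local vote centred by $h$} by
\[
\hat f_h(x):=\one\biggl\{\sum_{i:\|X_i^P-x\|\leq R(x)}\bigl(Y_i^P-h(X_i^P)\bigr)\geq0\biggr\}.
\]

\begin{proposition}\label{Prop:Vote}
Let $n_P\geq1$ and $\phi\in(0,1]$. Suppose that Assumption~\ref{A:Marginals} holds for $J=P$, that Assumptions~\ref{A:Margin} and~\ref{A:Smooth} hold, and that $p:=\gamma_P(2+d_P/\beta)>1$. If $\epsilon\geq(\phi^2n_P)^{-1/s_P}$ and
\begin{equation}\label{Eq:Centred}
\sgn(\psi)\cdot(\eta_P-h)\geq\phi\,(|\psi|-\epsilon)\qquad\text{on }\R^d,
\end{equation}
then $\E\,\Ex(\hat f_h)\leq C\frac{p}{p-1}\epsilon^{1+\alpha}$, where $C$ depends only on $(\alpha,\gamma_P,C_{P,Q},\CM,\CS)$.
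\end{proposition}

Let $\mathcal{H}$ consist of the functions $h:\R^d\to\{0,1/n_P,\ldots,1\}$ that are constant on the cells of some partition in $\mathbb{T}_{L^*}$. According to the values of $\theta^\sharp$, $n_P$ and $n_Q$, we use one of three classifiers:
\begin{enumerate}[(i)]
\item the local vote computed from $\mathcal{D}_Q$ instead of $\mathcal{D}_P$, with $\phi=1$ and $h\equiv1/2$;
\item the local vote $\hat f_h$ with $h\equiv1/2$;
\item a member of $\{\hat f_h:h\in\mathcal{H}\}$ that makes the fewest errors on $\mathcal{D}_Q$.
\end{enumerate}
In (iii), $h$ matters only through the vector $\bigl(h(X_i^P)\bigr)_{i\in[n_P]}$. Finitely many such vectors occur, and which ones occur depends only on the coordinatewise orderings of the source covariates. Breaking ties lexicographically therefore gives a measurable rule.

\section{Conclusion}\label{Sec:Conclusion}

The two bounds in Theorem~\ref{Thm:Sharp} differ only through the factor $\log_+(L^*dn_P)$, which comes from counting trees. When both sets of hypotheses hold, they determine $\mathcal{M}$ up to constants unless the term containing this factor determines $\rU$. In particular, they do so when either sample is empty. We have not found the best possible form of the remaining factor.

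\citet{RCS} also prove a separate, high-probability bound for their own adaptive algorithm, which we do not reprove. The Appendix shows that one further application of Lemma~\ref{Lem:ERM} gives the corresponding adaptive guarantee in expectation for our classifiers.

\section{Proof of the upper bound in Theorem~\ref{Thm:Sharp}}\label{Sec:Upper}

\subsection{Excess test error of the local vote}

\begin{proof}[Proof of Proposition~\ref{Prop:Vote}]
Define the local resolution
\[
\delta(x):=\epsilon\vee\Bigl(\frac{2}{\phi^2n_P\,\omega_P(x)}\Bigr)^{\frac{\beta}{2\beta+d_P}}.
\]
Since $(\phi^2n_P)^{-1}\leq\epsilon^{s_P}$, Assumption~\ref{A:Marginals} gives, for $y\geq1$,
\begin{equation}\label{Eq:DeltaTail}
\mu_Q(\delta>\epsilon y)\leq\mu_Q\bigl(\omega_P<2\epsilon^{\alpha/\gamma_P}y^{-2-d_P/\beta}\bigr)\leq2^{\gamma_P}C_{P,Q}\,\epsilon^\alpha y^{-p}.
\end{equation}
In particular, $\delta$ is finite $\mu_Q$-almost everywhere. Fix $x$ with $\delta=\delta(x)<\infty$, and write $t:=|\psi(x)|$. We claim that
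\begin{equation}\label{Eq:Pointwise}
\Prob\bigl(\hat f_h(x)\neq f^*(x)\bigr)\leq2e^{-t^2/(2\delta^2)}\qquad\text{if }t\geq4\CS\delta.
\end{equation}

To see this, let $r:=\delta^{1/\beta}$, which is less than one because $t\leq1/2$. The count $N(x,r)$ is binomial, with mean at least $n_P\omega_P(x)r^{d_P}\geq2(\phi\delta)^{-2}$. By Chernoff's inequality,
\[
\Prob\bigl(R(x)>r\bigr)\leq\Prob\bigl(N(x,r)<(\phi\delta)^{-2}\bigr)\leq e^{-1/(4\delta^2)}\leq e^{-t^2/(2\delta^2)}.
\]
Now condition on source covariates for which $R(x)\leq r$. This fixes the set of voters, and by the definition of $R(x)$ there are at least $(\phi\delta)^{-2}$ of them. Each voter satisfies $|\psi(X_i^P)-\psi(x)|\leq\CS\delta\leq t/4$, so $\psi(X_i^P)$ has the sign of $\psi(x)$ and modulus at least $3t/4$. Also $\epsilon\leq\delta\leq t/4$. By~\eqref{Eq:Centred}, the conditionally independent votes $\sgn(\psi(x))\{Y_i^P-h(X_i^P)\}$ therefore have means at least $\phi t/2$. An error requires their sum to be non-positive, and by Hoeffding's inequality this has conditional probability at most $e^{-t^2/(2\delta^2)}$. This proves~\eqref{Eq:Pointwise}.

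When $t<4\CS\delta$, we bound the error probability by one. In both cases, for a constant $C'$ that depends only on $\CS$,
\[
2t\,\Prob\bigl(\hat f_h(x)\neq f^*(x)\bigr)\leq C'\delta e^{-t/\delta}\leq C'\bigl(\epsilon e^{-t/\epsilon}+\delta\one_{\{\delta>\epsilon\}}\bigr).
\]
By Fubini's theorem, the $\mu_Q$-integral of the left-hand side is $\E\,\Ex(\hat f_h)$. On the right, Assumption~\ref{A:Margin} and~\eqref{Eq:DeltaTail} give
\begin{align*}
\int\epsilon e^{-|\psi|/\epsilon}\,d\mu_Q&=\epsilon\int_0^\infty e^{-y}\mu_Q(|\psi|<\epsilon y)\,dy\leq\CM\Gamma(1+\alpha)\,\epsilon^{1+\alpha},\\
\int_{\{\delta>\epsilon\}}\delta\,d\mu_Q&=\epsilon\,\mu_Q(\delta>\epsilon)+\epsilon\int_1^\infty\mu_Q(\delta>\epsilon y)\,dy\leq2^{\gamma_P}C_{P,Q}\frac{p}{p-1}\,\epsilon^{1+\alpha}.\qedhere
\end{align*}
\end{proof}

\subsection{Empirical risk minimisation}

\begin{lemma}\label{Lem:ERM}
Suppose that Assumption~\ref{A:Margin} holds. Let $\hat f$ minimise, over a finite set $\mathcal{F}$ of classifiers, the number of errors on $n\geq1$ independent pairs from $Q$. Then, for every $\lambda>0$,
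\[
\E\,\Ex(\hat f)\leq2\min_{f\in\mathcal{F}}\Ex(f)+\CM\lambda^{1+\alpha}+\frac{2\log|\mathcal{F}|}{n\lambda}.
\]
\end{lemma}

\begin{proof}
For $(X,Y)\sim Q$, let $Z_f:=\one_{\{f(X)\neq Y\}}-\one_{\{f^*(X)\neq Y\}}$. This vanishes when $f(X)=f^*(X)$. Otherwise, given $X$, it equals $\pm1$ with probabilities $1/2\pm t$, where $t:=|\psi(X)|$, and then
\[
\E(e^{-\lambda Z_f}\mid X)-1=\bigl\{\tanh(\lambda/2)-2t\bigr\}\sinh\lambda\leq\bigl(\lambda\one_{\{t<\lambda\}}-2t\bigr)\frac{\sinh\lambda}{2},
\]
because $\tanh(\lambda/2)\leq\lambda/2\leq t+(\lambda/2)\one_{\{t<\lambda\}}$. Integrating over $\{f\neq f^*\}$ gives
\[
\log\E e^{-\lambda Z_f}\leq\E e^{-\lambda Z_f}-1\leq\bigl\{\CM\lambda^{1+\alpha}-\Ex(f)\bigr\}\frac{\sinh\lambda}{2}.
\]
Hence, if $S_f$ is the sum of $Z_f$ over the sample, then
\[
W_f:=\bigl\{\Ex(f)-\CM\lambda^{1+\alpha}\bigr\}\frac{n\sinh\lambda}{2}-\lambda S_f
\]
satisfies $\E e^{W_f}\leq1$. By Jensen's inequality, $\E W_{\hat f}\leq\log\sum_{f\in\mathcal{F}}\E e^{W_f}\leq\log|\mathcal{F}|$. Moreover, $\E S_{\hat f}\leq\min_f\E S_f=n\min_f\Ex(f)$. Rearranging and using $\sinh\lambda\geq\lambda$ gives the result.
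\end{proof}

\subsection{Completion of the proof}\label{Sec:UpperEnd}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}(a)]
Let $\epsilon:=\rU$. Since $\Ex\leq1$, we may assume that $\epsilon<1/2$. If $\epsilon=n_Q^{-1/s_Q}$, then Proposition~\ref{Prop:Vote}, with $Q$ in place of $P$, gives the bound for classifier~(i).

Otherwise, $\epsilon$ equals the maximum in the definition of $\rU$, so $\epsilon\geq(\phi^2n_P)^{-1/s_P}$ and $\Delta\leq\phi\epsilon$. Let $h^*$ take the value $g_\ell(1/2)$ on $\X_\ell^*$. Assumption~\ref{A:Transfer} gives $\sgn(\psi)(\eta_P-h^*)\geq\phi|\psi|-\Delta$. Any $h$ with $\|h-h^*\|_\infty\leq\phi\epsilon$ therefore satisfies~\eqref{Eq:Centred} with $2\epsilon$ in place of $\epsilon$, and so
\begin{equation}\label{Eq:Close}
\|h-h^*\|_\infty\leq\phi\epsilon\quad\Longrightarrow\quad\E\,\Ex(\hat f_h)\leq C_\theta\epsilon^{1+\alpha}.
\end{equation}

Suppose that $1-\phi\leq\epsilon$, so that $\phi>1/2$. Taking $y=0$ and $y=1$ in~\eqref{Eq:Slope} shows that $\phi/2\leq h^*\leq1-\phi/2$. Thus $\|1/2-h^*\|_\infty\leq(1-\phi)/2\leq\phi\epsilon$, and~\eqref{Eq:Close} gives the bound for classifier~(ii).

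In the remaining case, $L^*\log_+(L^*dn_P)\leq n_Q\epsilon^{2+\alpha}$. Rounding $h^*$ gives a non-random $h^\circ\in\mathcal{H}$ with $\|h^\circ-h^*\|_\infty\leq1/n_P\leq\phi^2\epsilon^{s_P}\leq\phi\epsilon$. Each split of a tree selects one of at most $L^*$ cells, one of $d$ coordinates, and one of at most $n_P+1$ ways of dividing the source covariates along that coordinate. Each leaf then receives one of $n_P+1$ values. So $\mathcal{F}:=\{\hat f_h:h\in\mathcal{H}\}$ satisfies
\[
\log|\mathcal{F}|\leq2L^*\log\bigl(L^*d(n_P+1)\bigr)\leq4L^*\log_+(L^*dn_P)\leq4n_Q\epsilon^{2+\alpha}.
\]
By Lemma~\ref{Lem:ERM}, applied conditionally on $\mathcal{D}_P$ with $\lambda=\epsilon$, classifier~(iii) has expected excess test error at most $2\,\E\,\Ex(\hat f_{h^\circ})+(\CM+8)\epsilon^{1+\alpha}$. Now apply~\eqref{Eq:Close} to $h^\circ$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{Thm:Sharp}}\label{Sec:Lower}

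We place target mass $\epsilon^\alpha$ on a lattice where $\psi=\pm\epsilon$, with signs that the data cannot identify. The rest of the mass lies on a line segment. The hypotheses of Theorem~\ref{Thm:Sharp}(b) are in force throughout this section.

\subsection{Marginal construction}

Let $D:=\lceil d_P\rceil\leq d$. Choose $K$, and then $c\in(0,2^{-3-D}/K]$, both depending only on $\theta$, such that
\begin{equation}\label{Eq:Constants}
K\geq\bigl(2^{3+1/\beta}\sqrt D\bigr)^D,\qquad C_{P,Q}(1-1/K)^{\gamma}\geq1,\qquad c^{\alpha/\gamma}\leq K^{-2}
\end{equation}
for every $\gamma\in\{1,\gamma_P,\gamma_Q\}$. This is possible because $C_{P,Q}>1$. Put
\[
\epsilon:=c\rL\in(0,c],\qquad\kappa:=2(2\epsilon)^{1/\beta},\qquad\bar m:=K^{-2}\epsilon^{2+\alpha-s_Q}.
\]
Since $\alpha\beta\leq d_Q$, we have $\bar m\geq K^{-2}\epsilon^{-\alpha/\gamma_Q}\geq1$. Let $q\in\N$, to be chosen in Section~\ref{Sec:LowerEnd}, satisfy $m:=q^D\leq\bar m$, and define the $m$-point lattice
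\[
G:=\{\kappa,2\kappa,\ldots,q\kappa\}^D\times\{0\}^{d-D}.
\]
Let $\nu$ be the distribution of $-(\kappa+U^{1/d_Q})e_1$, where $U$ is uniform on $[0,1]$. Its support $S$ is a segment of length one. For $J\in\{P,Q\}$, set
\[
\mu_J(A):=u_J|A\cap G|+(1-mu_J)\,\nu(A),\qquad\text{where }u_Q:=\epsilon^\alpha/m\text{ and }u_P:=K\epsilon^{s_P-2}.
\]
We have $u_Q\geq K^2\epsilon^{s_Q-2}$, $mu_Q=\epsilon^\alpha\leq K^{-2}$ and $mu_P\leq K^{-1}\epsilon^{s_P+\alpha-s_Q}$. As $s_Q\leq s_P+\alpha$, it follows that
\begin{equation}\label{Eq:Masses}
u_J\geq K\epsilon^{d_J/\beta+\alpha/\gamma_J}\quad\text{and}\quad mu_J\leq1/K\qquad\text{for }J\in\{P,Q\}.
\end{equation}
In particular, $\mu_P$ and $\mu_Q$ are probability measures.

\begin{lemma}\label{Lem:Marginals}
The measures $\mu_P$ and $\mu_Q$ satisfy Assumption~\ref{A:Marginals}.
\end{lemma}

\begin{proof}
Fix $J$ and $r\in(0,1)$. A ball of radius $r$ centred on $S$ contains a subsegment of $S$ of length $r$, whose $\nu$-measure is $(b+r)^{d_Q}-b^{d_Q}\geq r^{d_Q}\geq r^{d_J}$ for some $b\geq0$. Hence
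\begin{equation}\label{Eq:Segment}
\omega_J\geq1-1/K\qquad\text{on }S.
\end{equation}
Now take $z\in G$, and let $k:=\lceil r/(4\sqrt D\kappa)\rceil$. If $k\leq q$, then $z$ belongs to a cubic block of $k^D$ lattice points, whose diameter is $(k-1)\sqrt D\kappa<r$. By~\eqref{Eq:Masses} and~\eqref{Eq:Constants},
\[
\mu_J\bigl(B_r(z)\bigr)\geq u_Jk^D\geq u_Jk^{d_J}\geq u_J\Bigl(\frac{r}{2^{3+1/\beta}\sqrt D\,\epsilon^{1/\beta}}\Bigr)^{d_J}\geq\epsilon^{\alpha/\gamma_J}r^{d_J}.
\]
If $k>q$, then $\|z+\kappa e_1\|\leq2\sqrt Dq\kappa<r/2$, so $B_r(z)\supseteq B_{r/2}(-\kappa e_1)$. By~\eqref{Eq:Segment}, the latter ball has measure at least $2^{-1-D}r^{d_J}\geq K^{-1}r^{d_J}\geq\epsilon^{\alpha/\gamma_J}r^{d_J}$. Thus $\omega_J\geq\epsilon^{\alpha/\gamma_J}$ on $G$.

Consequently, $\mu_Q(\omega_J<\xi)$ vanishes when $\xi\leq\epsilon^{\alpha/\gamma_J}$. It is at most $\mu_Q(G)=\epsilon^\alpha\leq\xi^{\gamma_J}$ when $\epsilon^{\alpha/\gamma_J}<\xi\leq1-1/K$. For larger $\xi$, we have $C_{P,Q}\xi^{\gamma_J}\geq1$ by~\eqref{Eq:Constants}.
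\end{proof}

\subsection{Target regression function construction}

For $\sigma\in\{-1,1\}^G$, let $Q^\sigma$ have marginal $\mu_Q$ and regression function $\eta_Q^\sigma:=1/2+\psi^\sigma$, where
\[
\psi^\sigma(x):=\frac12\bigl\{(-x_1)_+\wedge1\bigr\}^\beta+\sum_{z\in G}\sigma_z\Bigl(\epsilon-\frac12\|x-z\|^\beta\Bigr)_+.
\]
The summands are non-zero on the pairwise disjoint sets $\{x:x_1<0\}$ and $B_{\kappa/2}(z)$, $z\in G$. Hence $|\psi^\sigma|\leq1/2$, and $\psi^\sigma(z)=\sigma_z\epsilon$ for $z\in G$. On $S$, the function $\psi^\sigma$ does not depend on $\sigma$ and is at least $(\kappa\wedge1)^\beta/2>\epsilon$.

\begin{lemma}\label{Lem:Target}
Each $Q^\sigma$ satisfies Assumptions~\ref{A:Margin} and~\ref{A:Smooth}.
\end{lemma}

\begin{proof}
Each summand is $\beta$-H\"older with constant $1/2$, and at most two summands contribute to any difference $\psi^\sigma(x)-\psi^\sigma(x')$. This gives Assumption~\ref{A:Smooth}. At the point $-(\kappa+U^{1/d_Q})e_1$, we have $\psi^\sigma\geq U^{\beta/d_Q}/2\geq U^{1/\alpha}/2$. Therefore
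\[
\mu_Q(|\psi^\sigma|<\zeta)\leq\epsilon^\alpha\one_{\{\epsilon<\zeta\}}+(2\zeta)^\alpha\leq(1+2^\alpha)\zeta^\alpha\leq\CM\zeta^\alpha.\qedhere
\]
\end{proof}

\subsection{Source regression functions and completion of the proof}\label{Sec:LowerEnd}

For $|\tau|\leq(1-\phi)/2$, the map $y\mapsto1/2+\phi(y-1/2-\tau)$ sends $[0,1]$ into itself and satisfies~\eqref{Eq:Slope}. Both properties survive when values to the right of $1/2$ are raised to one. Thus
\[
g^\tau(y):=\begin{cases}1/2+\phi(y-1/2-\tau)&\text{if }y\leq1/2+\epsilon,\\1&\text{if }y>1/2+\epsilon\end{cases}
\]
is a valid transfer function, and $g^\tau\circ\eta_Q^\sigma=1$ on $S$ for all such $\tau$ and all $\sigma$.

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}(b)]
By the definition of $\rL$, at least one of the three cases below applies; fix one that does. In the first two, let $q$ be the largest integer with $q^D\leq\bar m$. In the third, let $q$ be the largest integer with $q^D\leq\bar m\wedge L^*$. In each case $m=q^D$ is at least $2^{-D}$ times the stated bound.
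\begin{enumerate}[(I)]
\item $\rL\leq(\phi^2n_P)^{-1/s_P}$. Use $g^0$ on every cell of an arbitrary partition in $\mathbb{T}_{L^*}$, and let $\eta_P^\sigma:=g^0\circ\eta_Q^\sigma$. Then $\eta_P^\sigma(z)=1/2+\sigma_z\phi\epsilon$ for $z\in G$.
\item $\rL\leq\Delta/\phi$. Proceed as in (I), but reset $\eta_P^\sigma$ to $1/2$ on $G$. This changes it by at most $\phi\epsilon\leq\Delta$.
\item $\rL\leq(L^*/n_Q)^{1/(2+\alpha)}\wedge(1-\phi)$. The $m\leq L^*$ lattice points can be separated by $m-1$ splits, so some partition in $\mathbb{T}_{L^*}$ has at most one of them in each cell. Since $\epsilon\leq(1-\phi)/2$, we may let $\eta_P^\sigma:=g^{\sigma_z\epsilon}\circ\eta_Q^\sigma$ on the cell containing $z\in G$, and $\eta_P^\sigma:=g^0\circ\eta_Q^\sigma$ on the other cells. Then $\eta_P^\sigma=1/2$ on $G$.
\end{enumerate}
Let $P^\sigma$ have marginal $\mu_P$ and regression function $\eta_P^\sigma$. Assumption~\ref{A:Transfer} holds by construction, so $(P^\sigma,Q^\sigma)\in\mathcal{P}_{\theta^\sharp}$ by Lemmas~\ref{Lem:Marginals} and~\ref{Lem:Target}.

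Write $\Prob_\sigma$ for the joint distribution of the two samples, and suppose that $\sigma$ and $\sigma'$ differ only at $z$. The marginals do not depend on $\sigma$, and on $G\cup S$ the regression functions differ only at $z$. For $b\in[0,1/4]$, the divergence between the Bernoulli distributions with means $1/2\pm b$ is $2b\log\frac{1+2b}{1-2b}\leq16b^2$. Hence
\[
\mathrm{KL}(\Prob_\sigma,\Prob_{\sigma'})\leq16\biggl(\frac{n_Q\epsilon^{2+\alpha}}{m}+K\phi^2n_P\epsilon^{s_P}\one_{\{\text{case (I)}\}}\biggr).
\]
The second term in the bracket is at most $Kc^2$. For the first, $\rL\leq n_Q^{-1/s_Q}$ gives $n_Q\epsilon^{2+\alpha}/\bar m=K^2n_Q\epsilon^{s_Q}\leq K^2c^2$, and in case (III) we also have $n_Q\epsilon^{2+\alpha}/L^*\leq c^2$. The first term is therefore at most $2^DK^2c^2$ in every case, and the divergence is at most $2^{5+D}K^2c^2\leq1/2$.

By Pinsker's inequality, $\mathrm{TV}(\Prob_\sigma,\Prob_{\sigma'})\leq1/2$. The Bayes labels at $z$ under $\sigma$ and $\sigma'$ are opposite. So, for any data-dependent classifier $\hat f$, the two probabilities that $\hat f(z)$ differs from the Bayes label sum to at least $1/2$. Pairing the sign vectors in this way for each $z$, we obtain
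\[
\max_\sigma\E_\sigma\Ex(\hat f)\geq2\epsilon u_Q\sum_{z\in G}\frac{1}{2^m}\sum_\sigma\Prob_\sigma\bigl(\hat f(z)\neq\one_{\{\sigma_z=1\}}\bigr)\geq\frac{\epsilon\,mu_Q}{2}=\frac{c^{1+\alpha}}{2}\rL^{1+\alpha}.\qedhere
\]
\end{proof}

\appendix
\section{Adaptation to unknown parameters}

\begin{proposition}
Let $n_Q\geq2$ and $n:=n_P+n_Q$. There is a data-dependent classifier $\hat f$, defined without reference to $\theta^\sharp$, such that under the hypotheses of Theorem~\ref{Thm:Sharp}(a),
\[
\sup_{(P,Q)\in\mathcal{P}_{\theta^\sharp}}\E\,\Ex(\hat f)\leq C_\theta\biggl\{\rU^{1+\alpha}+\Bigl(\frac{\log n}{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}\biggr\}.
\]
\end{proposition}

\begin{proof}
For each $(\phi',\beta',L')\in\{1/n,2/n,\ldots,1\}^2\times[n]$, form classifiers (i)--(iii) with these values in place of $(\phi,\beta,L^*)$, using $\mathcal{D}_P$ and the first $\lfloor n_Q/2\rfloor$ target pairs. If $n_P=0$, form only (i). Among these at most $3n^3$ candidates, let $\hat f$ make the fewest errors on the other target pairs. Put $\epsilon:=\rU$. We may assume that $\epsilon<1/2$ and $n\geq1/\beta$, since otherwise the bound follows from $\Ex\leq1$. By Lemma~\ref{Lem:ERM}, applied conditionally with $\lambda=\{(\log n)/n_Q\}^{1/(2+\alpha)}$, it suffices to find one candidate with expected excess test error at most $C_\theta\epsilon^{1+\alpha}$.

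Round $\beta$ down to a grid value $\beta'$. Assumption~\ref{A:Smooth} still holds because $\CS\geq1$, and the factor $p/(p-1)$ in Proposition~\ref{Prop:Vote} does not increase. Each exponent $1/s_J$ has derivative in $[0,1]$ with respect to $\beta$, so it falls by at most $1/n$, which costs a factor of at most $n^{1/n}\leq2$.

If $\epsilon=n_Q^{-1/s_Q}$, then since $\lfloor n_Q/2\rfloor\geq n_Q/4$, Proposition~\ref{Prop:Vote} applies to (i) with $4\epsilon$ in place of $\epsilon$. Otherwise $\phi^2n_P>1$, so some grid value $\phi'$ lies in $[\phi/2,\phi]$. As $\phi(|\psi|-2\epsilon)\geq\phi'(|\psi|-4\epsilon)$, Proposition~\ref{Prop:Vote} with $(\phi',\beta',4\epsilon)$ again yields~\eqref{Eq:Close}. The last two cases in Section~\ref{Sec:UpperEnd} now go through with changed constants. In the final one $L^*\leq n$, so we may take $L'=L^*$.
\end{proof}

\begin{thebibliography}{99}
\small

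\bibitem[Assouad(1983)]{Assouad}
Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296, 1021--1024.

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 608--633.

\bibitem[Cai and Wei(2021)]{CW}
Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. \emph{Ann. Statist.}, 49, 100--128.

\bibitem[Chen and Feng(2026)]{CF}
Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

\bibitem[Gadat et~al.(2016)]{GKM}
Gadat, S., Klein, T. and Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. \emph{Ann. Statist.}, 44, 982--1009.

\bibitem[Ga\"{\i}ffas(2005)]{Gaiffas}
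Ga\"{\i}ffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.}, 14, 1--27. arXiv:math/0410354.

\bibitem[Guerre(2000)]{Guerre}
Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. \emph{J. Multivariate Anal.}, 75, 219--244.

\bibitem[Kpotufe(2011)]{Kpotufe}
Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. \emph{Adv. Neural Inf. Process. Syst.}, 24. arXiv:1110.4300.

\bibitem[Kpotufe and Martinet(2021)]{KM}
Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. \emph{Ann. Statist.}, 49, 3299--3323.

\bibitem[McDiarmid(1998)]{McDiarmid}
McDiarmid, C. (1998). Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, 195--248. Springer.

\bibitem[Reeve et~al.(2021)]{RCS}
Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. \emph{Ann. Statist.}, 49, 3618--3649. arXiv:2106.04455.

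\bibitem[Tsybakov(2004)]{Tsybakov04}
Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 32, 135--166.

\bibitem[Tsybakov(2009)]{Tsybakov09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van Erven et~al.(2015)]{vanErven}
van Erven, T., Gr\"unwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.}, 16, 1793--1861.

\bibitem[Zamolodtchikov(2026)]{Zam}
Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

\bibitem[Zhang(2006)]{Zhang}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52, 1307--1321.

\bibitem[Zhao and Lai(2019)]{ZL}
Zhao, P. and Lai, L. (2019). Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513.

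\end{thebibliography}
\end{document}
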